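\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Local Clustering on Graphs with Gap-Independent Error:\\ Optimal Semi-supervised and Unsupervised Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local clustering by compressive sensing treats the graph Laplacian as a perturbation of a block diagonal one. Shen and Kang give recovery guarantees when the perturbation has spectral norm $\eps=o(1)$, under further assumptions of restricted isometry, balance and homogeneity. We determine what the spectral norm permits by itself. Suppose that the clusters have spectral gap at least $\lambda$ and that $\eps\le(1-\gamma)\lambda$ for a fixed $\gamma>0$. Then a semidefinite program of polynomial size recovers every cluster, without labels, with relative error $O(\eps^2)$. The bound does not depend on $\lambda$, on the number of clusters or on their sizes, whereas eigenspace perturbation leads to $\eps^2/\lambda^2$. The rate $\eps^2$ is optimal, and the threshold $\eps/\lambda=1$ is sharp as $\eps\to0$. Recovery is exact if each node prefers its own cluster by a margin of order $\eps$. We also recover a single target cluster from seeds when the other parts of the graph have no spectral gap.
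\end{abstract}

\section{Introduction}

Many clustering methods represent data by a graph and look for sets of nodes that are well connected inside and weakly connected to each other. Spectral clustering \cite{NJW,vL} is the standard example. It rests on the fact that the indicator vectors of the connected components span the kernel of the graph Laplacian.

Often only the cluster around a few given nodes, called seeds, is wanted. This is the problem of \emph{local clustering}, usually approached through random walks and flows \cite{ST,ACL,ZLM,CRD}. The compressive sensing approach \cite{LM,SLL} instead looks for a sparse vector near the kernel of the Laplacian $L$. Its natural parameter is $\eps=\|L-L^{in}\|$, where $L^{in}$ is the Laplacian after all edges between clusters are deleted.

Shen, Lai and Li \cite{SLL} obtained relative error $o(1)$ when $\eps=o(n^{-1/2})$. Shen and Kang \cite{SK}, whose work is our starting point, weakened this to $\eps=o(1)$. Their Theorem 1 gives error $o(1)$ from a seed, and their Theorem 2 gives exact recovery without seeds. Both assume a restricted isometry property (RIP), a bounded number of clusters of linear size, and a homogeneity condition on the outputs of the extraction subroutine.

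Other guarantees compare the perturbation with the spectral gap $\lambda$ of the clusters. The Davis--Kahan theorem \cite{DK} locates the span of the cluster indicators within an angle $O(\eps/\lambda)$, which corresponds to misclassifying a fraction $\eps^2/\lambda^2$. Cole \cite{Cole} analyzes such projection methods for perturbed Markov chains. Sinop's rounding \cite{Sinop} turns this angle into an error $O(\eps/\lambda)$ for every cluster, whatever the number and sizes of the clusters. Results that assume only small conductance \cite{ZLM,PSZ,MS}, including the recent sublinear algorithm of Kapralov and Kochetkova \cite{KK}, apply more widely, but their errors also depend on a ratio of outer to inner connectivity. None of these bounds tends to zero when $\eps$ is a fixed multiple of $\lambda$.

For exact recovery, Ling and Strohmer \cite{LS} require the outside degree of every node to be below a quarter of the algebraic connectivity of the clusters. Boedihardjo, Deng and Strohmer \cite{BDS} show that one half suffices for the partition to minimize the ratio cut. These conditions allow a node only a fraction $O(\lambda)$ of outside neighbors.

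We show that the ratio $\eps/\lambda$ decides whether recovery is possible, while the accuracy is governed by $\eps$ alone. Let $\eps\le(1-\gamma)\lambda$ with $\gamma>0$ fixed and $\eps$ small. Our contributions are the following.

\begin{enumerate}
\item Without seeds, we recover every cluster with relative error $O(\eps^2)$, for any number of clusters of any sizes. Recovery is exact if every node is attached to its own cluster more than to any other by a margin of order $\eps$ (Theorem~\ref{thmU}).
\item With seeds, only the target cluster needs a gap. Any seed set occupying a fraction of order $\eps^2$ gives error $O(\eps^2)$. Under a majority condition, any single seed gives exact recovery (Theorem~\ref{thmS}).
\item No algorithm can guarantee error $o(\eps^2)$, and none can guarantee error $o(1)$ when $\eps\ge\lambda$ (Theorem~\ref{thmL}).
\end{enumerate}

Section~\ref{secP} states the model and relates it to that of \cite{SK}. Sections~\ref{secS} and~\ref{secU} treat the semi-supervised and unsupervised problems. Section~\ref{secL} gives the lower bounds, and Section~\ref{secC} discusses limitations. The proofs are in the appendices.

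\section{Preliminaries and Model Assumptions}\label{secP}

Let $G=(V,E)$ have $n$ nodes, a symmetric non-negative adjacency matrix $A$ (loops are allowed), and degrees $d_v>0$. Write $D=\operatorname{diag}(d)$, $P=D^{-1}A$ and $L=I-P$. For $S\subset V$, let $\vol(S)=\sum_{v\in S}d_v$ and $P(v,S)=\sum_{w\in S}P_{vw}$.

The nodes are partitioned into unknown parts $C_1,\dots,C_k$, and each node has positive degree $d^{in}_v$ inside its part. Deleting the edges between parts gives a graph with transition matrix $P^{in}$ and Laplacian $L^{in}=I-P^{in}$. Put $\Delta L=L-L^{in}$ and
\[
r_v=1-d_v^{in}/d_v,\qquad R=\operatorname{diag}(r),\qquad P^{out}=P-(I-R)P^{in}.
\]
The gap $\lambda(C)$ of a part $C$ is the second smallest eigenvalue of its block of $L^{in}$, or $\infty$ if $C$ is a single node.

We use $\ip{f,g}_S=\sum_{v\in S}d_vf_vg_v$ and the associated norm $\|f\|_S$, omitting $S$ when $S=V$. The operator norm is thus $\|M\|=\|D^{1/2}MD^{-1/2}\|_2$. It equals $\|M\|_2$ on regular graphs and is always within a factor $\sqrt{d_{\max}/d_{\min}}$ of it. Products of vectors are entrywise.

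\begin{assumption}\label{a1}
We have $\|\Delta L\|\le\eps$, where $0<\eps<\lambda\le1$ and
\[
\kappa:=\Big(\frac1\eps-\frac1\lambda\Big)^{-1}=\frac{\eps}{1-\eps/\lambda}\le10^{-4}.
\]
\end{assumption}

\begin{assumption}\label{a2}
Each part $C$ that is to be recovered satisfies $\lambda(C)\ge\lambda$.
\end{assumption}

Throughout, $\delta:=(56\kappa)^2$. If $\eps\le(1-\gamma)\lambda$, then $\kappa\le\eps/\gamma$ and $\delta=O(\eps^2/\gamma^2)$. The algorithms are given $\eps$, but not $\lambda$, $k$ or the cluster sizes. We have not optimized the constants.

\begin{remark}[Relation to the model of \cite{SK}]
The proof of Lemma 1 in \cite{SK} uses asymptotically equal degrees, and then the two operator norms are equivalent. Their RIP assumption is written with order $n$, which cannot hold literally because $L\one=0$. We compare with a weaker condition: for a constant $c>0$, we have $\|Lx\|\ge c\|x\|$ whenever $x$ is supported on at most half of the nodes of a part $C$.

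This condition forces a constant gap. Take an eigenvector for $\lambda(C)$, with its sign chosen so that its positive part $x\ne0$ has such a support. Then $L^{in}x\le\lambda(C)x$ on the support of $x$, and so
\[
c^2\|x\|^2\le\|Lx\|^2\le2\ip{x,Lx}\le2(\lambda(C)+\eps)\|x\|^2 .
\]
Read in this way, the model of \cite{SK} lies in the special case $\lambda=\Omega(1)$, $\eps=o(1)$ of ours.
\end{remark}

Compressive sensing methods look for a sparse vector that $L$ nearly annihilates. We treat $P^{in}$ as a second unknown $Q$, and look for a vector that $I-Q$ annihilates exactly. This problem is not convex, so we use its sum-of-squares relaxation \cite{Las,Par}. Turning a proof of identifiability into an algorithm in this way is a standard method \cite{BS}. It has been combined with spectral norm constraints for robust recovery in stochastic block models \cite{DdNS}.

Let $\pE$ be a linear functional on the real polynomials of degree at most $10$ in a given set of variables, with $\pE1=1$. We say that \emph{$p=0$ holds} if $\pE[pp']=0$, and that \emph{$p\ge0$ holds} if $\pE[p\,p'^2]\ge0$, for all polynomials $p'$ for which the degree is at most $10$. For a vector $f$ of polynomials indexed by $V$, put $\tn{f}_S^2=\pE\|f\|_S^2$.

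\begin{definition}\label{def}
Suppose the variables include $Q_{uv},F_{uv},\rho_u,\sigma_u$ for $u,v\in V$. We call $\pE$ \emph{admissible} if
\begin{enumerate}
\item[(A1)] $p\ge0$ holds for every monomial $p$ in $Q,F,\rho,\sigma$, including $p=1$;
\item[(A2)] $\rho_u+\sigma_u=1$, $\sum_wQ_{uw}=1$ and $P_{uv}=\sigma_uQ_{uv}+F_{uv}$ hold for all $u,v$;
\item[(A3)] $\tn{(Q-P)f}\le\eps\tn f$ and $\tn{\rho\,Pf}\le2\eps\tn f$ for every vector $f$ of degree at most $2$.
\end{enumerate}
A vector $y$ of polynomials is \emph{flat} if $Q_{uv}(y_u-y_v)=0$ holds for all $u,v$.
\end{definition}

These conditions, with (A3) squared, form a semidefinite program of size $n^{O(1)}$. As is customary, we treat such programs and eigendecompositions as solved exactly in polynomial time. By Lemma~\ref{lemBasic}, evaluation at the \emph{true point} $(Q,F,\rho,\sigma)=(P^{in},P^{out},r,\one-r)$ is admissible. At this point every $\one_{C_s}$ is flat.

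Our main tool is Lemma~\ref{lemKey}. On general vectors of mean zero, the block of $L^{in}$ on a cluster can shrink the norm by a factor $\lambda$. On flat vectors, the lemma gives a lower bound of $(1-\eps/\lambda)/14$ for this factor, however small $\lambda$ is. This bound takes the place of the RIP assumption.

\section{Semi-supervised Local Clustering}\label{secS}

Let $C$ be the target part and $\Gamma\subset C$ the seed set. The other parts need no gap. They may be disconnected and may collect outliers. The procedure has three steps.

\begin{enumerate}
\item Describe the target by a flat Boolean vector that equals $1$ on the seeds.
\item Minimize its volume. This corresponds to the sparsity objective in compressive sensing.
\item Threshold the first moments.
\end{enumerate}

\begin{algorithm}[h]
\caption{Extraction of one cluster}\label{algS}
\begin{algorithmic}[1]
\REQUIRE Adjacency matrix $A$, bound $\eps$, seed set $\Gamma$
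\ENSURE A set $C^\#$
\STATE Add variables $y_v$. Require that $\pE$ is admissible, that $y$ is flat, that $y_v^2=y_v$ holds for all $v$, and that $y_v=1$ holds for $v\in\Gamma$. For compactness, require $|\pE p|\le1$ for every monomial $p$.
\STATE (Exact version only.) For all $v$, require $y_v\big((Py)_v-\frac12\big)\ge0$ and $(1-y_v)\big(\frac12-(Py)_v\big)\ge0$.
\STATE Minimize $\sum_vd_v\,\pE y_v$ and return $C^\#=\{v:\pE y_v>\frac12\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thmS}
Suppose Assumption~\ref{a1} holds and $C$ satisfies Assumption~\ref{a2}.
\begin{enumerate}
\item[(i)] For every $\Gamma\subset C$ with $\vol(\Gamma)\ge\delta\vol(C)$, Algorithm~\ref{algS} without Step 2 returns a set with
\[
\vol(C^\#\triangle C)\le2\delta\vol(C).
\]
\item[(ii)] Suppose that $P(v,C)\ge\frac12+100\kappa$ for $v\in C$ and $P(v,C)\le\frac12$ for $v\notin C$. Then for every nonempty $\Gamma\subset C$, Algorithm~\ref{algS} with Step 2 returns $C$.
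\end{enumerate}
\end{theorem}

In part (ii), a node may send almost half of its weight outside $C$ even when $\lambda$ is tiny. On unweighted graphs, part (ii) can also be achieved in time independent of $n$; see Appendix~\ref{appLocal}.

\section{Unsupervised Local Clustering}\label{secU}

Now there are no seeds, and every part has gap at least $\lambda$. Let $\Pi$ be the spectral projection of $L$ onto the eigenvalues in $[0,\eps]$. Let $X$ be the orthogonal projection onto the span of $\one_{C_1},\dots,\one_{C_k}$. Near the threshold we know only that the ranges of $\Pi$ and $X$ are within an angle $\pi/4$ (Lemma~\ref{lemAngle}), but this is enough to start from. The procedure is as follows.

\begin{enumerate}
\item Find a matrix $T$ that lifts the range of $\Pi$ to flat vectors, together with flat labels that are consistent with $T$.
\item Form the co-membership matrix $M$ of these labels. It plays the role of the averaged co-membership matrix in \cite{SK}.
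\item Use $T$ to identify the balls, in the metric given by $M$, that correspond to clusters.
\item If exact recovery is wanted, refine the result with a second program. Two-round schemes of this kind are familiar from stochastic block models \cite{Abbe}.
\end{enumerate}

\begin{algorithm}[h]
\caption{Recovery of all clusters}\label{algU}
\begin{algorithmic}[1]
\REQUIRE Adjacency matrix $A$, bound $\eps$
\ENSURE Disjoint sets $C_1^\#,\dots,C_k^\#$
\STATE Compute $\Pi$ and $k=\operatorname{rank}\Pi$. Add variables $T_{uv}$ and $\xi^i_v$ for $i\le k$. Write $K_{uv}=\sum_i\xi_u^i\xi_v^i$.
\STATE Find an admissible $\pE$ such that all $\xi^i$ and all columns of $T$ are flat, the equations
\[
K_{vv}=1,\qquad K_{uv}(T_{uw}-T_{vw})=0,\qquad \Pi T=\Pi
\]
hold, $\pE K_{uv}^2\le1$, and $\tn{Tf}\le\sqrt2\|f\|$ for all $f\in\mathbb R^V$.
\STATE Set $\bar T=\pE T$, $M=\pE K$ and $\operatorname{dist}(u,v)=\sqrt{2-2M_{uv}}$. Let $B(u,a)=\{v:\operatorname{dist}(u,v)\le a\}$.
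\STATE Call $u$ a \emph{center} if $B=B(u,0.1)$ satisfies $\|\bar T\one_B-\one_B\|\le\frac12\|\one_B\|$.
\STATE Choose a maximal family of centers $u_s$ at pairwise distances above $\frac12$. Set $C_s^\#=B(u_s,0.25)$.
\STATE (Exact version only.) Find a new admissible $\pE$ such that all $\xi^i$ are flat and, for all $v,i,j$,
\[
(\xi_v^i)^2=\xi_v^i,\quad \sum_l\xi_v^l=1,\quad \xi_v^j(P\xi^j-P\xi^i)_v\ge0,\quad \ip{\xi^i,\one_{C_i^\#}}-\tfrac34\vol(C_i^\#)\ge0
\]
hold. Replace each $C_s^\#$ by $\{v:\pE\xi_v^s>\frac12\}$.
\end{algorithmic}
\end{algorithm}

The matrix $M$ is positive semidefinite with unit diagonal. It is therefore the Gram matrix of Euclidean unit vectors $\zeta_v$, and $\operatorname{dist}(u,v)=|\zeta_u-\zeta_v|$. Let $\mu_s=\sum_{v\in C_s}d_v\zeta_v/\vol(C_s)$. The next proposition controls each cluster relative to its own volume, which is why no balance is needed.

\begin{proposition}\label{prop}
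Suppose Assumption~\ref{a1} holds and every part satisfies Assumption~\ref{a2}. Then $\operatorname{rank}\Pi$ is the number of parts, Step 2 is feasible, and every solution satisfies, for each $s$:
\begin{enumerate}
\item[(a)] $\sum_{v\in C_s}d_v|\zeta_v-\mu_s|^2\le\delta\vol(C_s)$;
\item[(b)] $\vol\{v\notin C_s:|\zeta_v-\mu_s|\le1\}\le7\delta\vol(C_s)$;
\item[(c)] $\|\bar T\|\le\sqrt2$, $\|(I-X)\bar T\|^2\le\frac12\delta$ and $\|\bar T\one_{C_s}-\one_{C_s}\|^2\le\frac32\delta\vol(C_s)$.
\end{enumerate}
\end{proposition}

Our main result follows from it.

\begin{theorem}\label{thmU}
Suppose Assumption~\ref{a1} holds and every part satisfies Assumption~\ref{a2}.
\begin{enumerate}
\item[(i)] Steps 1--5 of Algorithm~\ref{algU} return exactly $k$ disjoint sets. After relabeling, for every $s$,
\[
\frac{\vol(C_s^\#\triangle C_s)}{\vol(C_s)}\le407\,\delta=O\Big(\frac{\eps^2}{(1-\eps/\lambda)^2}\Big).
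\]
\item[(ii)] If also $P(v,C_i)\ge P(v,C_j)+300\kappa$ whenever $v\in C_i$ and $j\ne i$, then Step 6 returns $C_s^\#=C_s$ for every $s$.
\end{enumerate}
\end{theorem}

For example, let $\lambda=1/\log n$ and $\eps=0.99\lambda$. A bound in terms of $\eps/\lambda$ is then at best a constant, while part (i) gives error $O(1/\log^2n)$.

The margin in part (ii) replaces the homogeneity assumption of \cite{SK}. Their assumption concerns the behavior of a subroutine and ours concerns the graph, and we claim no implication between them. The next section shows that exact recovery needs some condition of this kind.

\begin{remark}[Outliers]
Suppose some parts have no gap. Run the exact version of Algorithm~\ref{algS} from each single node, and join two nodes if each lies in the output of the other. Every part that satisfies the hypotheses of Theorem~\ref{thmS}(ii) is then a connected component of the resulting graph.
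\end{remark}

\section{Extremal Examples}\label{secL}

Two families of graphs show that the guarantees are optimal. Their degrees all equal $1$, so the norm is exactly the one used in \cite{SK}.

\begin{theorem}\label{thmL}
Let $0<\eps,\lambda\le1$. Call a partition into two parts \emph{valid} if $\|\Delta L\|_2\le\eps$ and both parts have gap at least $\lambda$ and at least $n/3$ nodes.
\begin{enumerate}
\item[(i)] There are arbitrarily large regular weighted graphs with valid partitions $\{C_1,C_2\}$ and $\{C'_1,C'_2\}$ such that $|C_i\triangle C_j'|\ge\eps^2n/6$ for all $i,j$. Both partitions have $r_v\le\frac12$ for all $v$. Moreover, $|C_1\cap C_2'|\ge\eps^2n/6$ and $|C_1\triangle C_2'|\ge2n/3$.
\item[(ii)] If $1/\eps-1/\lambda\le\frac12$, in particular if $\eps\ge\lambda$, there are arbitrarily large regular weighted graphs with two valid partitions such that $|C_i\triangle C_j'|=n/2$ for all $i,j$. Both partitions have $r_v\le\frac13$ for all $v$.
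\end{enumerate}
\end{theorem}

An algorithm cannot tell which valid partition is the true one. By the triangle inequality, it therefore errs on at least $\eps^2n/12$ nodes in the worst case of (i), and on at least $n/4$ nodes in the worst case of (ii). Combined with Theorem~\ref{thmU}, this determines the optimal worst-case relative error as $\eps\to0$ with $\eps/\lambda$ fixed:
\[
\begin{cases}\Theta(\eps^2),&\eps/\lambda<1,\\ \Theta(1),&\eps/\lambda\ge1.\end{cases}
\]
The seed set $C_1\cap C_2'$ in (i) shows that the seed volume in Theorem~\ref{thmS}(i) has the right order. Part (i) also shows that the margins for exact recovery cannot be replaced by zero. Part (ii) shows that even a constant margin does not move the threshold.

\section{Conclusion and Discussion}\label{secC}

{\bf Conclusion and Limitation.} Below the threshold $\|\Delta L\|=\lambda$, clusters can be recovered in polynomial time with the optimal error $\Theta(\|\Delta L\|^2)$. There are two limitations. First, our semidefinite programs are far larger than the sparse linear systems of \cite{SK}, so the improvement is in the guarantees and not in practical speed. Second, we do not determine the best dependence of the error on $1-\eps/\lambda$ as the ratio tends to $1$.

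{\bf Broader Impact.} The results are theoretical. They show that a weakly connected group can be identified more accurately than eigenspace perturbation suggests, which is relevant when a network is released on the assumption that such groups remain hidden.

\appendix

\section{Lemmas and deferred proofs}

Assumption~\ref{a1} is in force except in the proof of Theorem~\ref{thmL}. In particular, $\eps\le\kappa\le10^{-4}$ and $\sqrt\delta\le0.0056$. The functional $\pE$ is always admissible.

We use the following rules. Since $\pE p^2\ge0$, the form $\pE\ip{f,g}_S$ is positive semidefinite, so the Cauchy--Schwarz and triangle inequalities hold for $\tn{\cdot}_S$. A non-negative quadratic form is a sum of squares, so inequalities between real quadratic forms remain valid for polynomial vectors under $\pE$. We write $p\equiv p'$ when $p-p'$ is a combination of the imposed equations. No polynomial of degree above $10$ occurs.

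For a node $v$ in a part $C$, put
\[
q_v=\sum_{w\notin C}Q_{vw}.
\]
This polynomial is used only in the analysis. For a vector $y$, write $\bar y_C=\ip{y,\one}_C/\vol(C)$. If $y$ is flat and $p$ is a polynomial, then $py$ and $y-p\one$ are flat.

\begin{lemma}\label{lemBasic}
We have $\|RP^{in}\|\le\eps$, $\|P^{out}\|\le2\eps$, $\|RP\|\le2\eps$ and $\|P^{in}\|\le1+\eps$. Every part $C$ satisfies $\|r\|_C\le\eps\sqrt{\vol(C)}$.
\end{lemma}

\begin{lemma}\label{lemQ}
Let $f$ have degree at most $2$, and let $S\subset V$.
\begin{enumerate}
\item[(a)] $\tn{(r-q)f}_S\le\tn{\rho f}_S\le\tn f_S$, and $\pE\ip{f,(r-q)f}_S\ge-\tn{\rho f}_S\,\tn{qf}_S$.
\item[(b)] $\tn{q\,Pf}_S\le4\eps\tn f$, and $\tn{(Q-P^{in})f}_S\le2\eps\tn f$.
\item[(c)] Let $y$ be flat of degree at most $2$, let $C$ be a part, and let $h=\one_Cy$. Then
\begin{gather}
(Q-P)h\equiv(1-r)L^{in}h+(r-q)h\quad\text{on }C,\label{eqId}\\
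\tn{L^{in}y}_C\le2\eps\tn y_C+\tn{qy}_C.\label{eqRes}
\end{gather}
\end{enumerate}
\end{lemma}

The next lemma is the central step.

\begin{lemma}\label{lemKey}
Let $\lambda(C)\ge\lambda$, and let $y$ be flat of degree at most $2$. Then
\[
\tn{y-\bar y_C\one}_C\le\frac{14}{1-\eps/\lambda}\,\tn{L^{in}y}_C=\frac{14\kappa}{\eps}\,\tn{L^{in}y}_C .
\]
\end{lemma}

\begin{lemma}\label{lemUnit}
Let $\lambda(C)\ge\lambda$. Let $\xi^1,\dots,\xi^j$ be flat of degree $1$, and suppose that $\sum_i(\xi^i_v)^2=1$ holds for all $v$. Then every polynomial $p$ of degree at most $1$ satisfies
\[
\sum_i\tn{p\,(\xi^i-\bar\xi^i_C\one)}_C^2\le\delta\vol(C)\,\pE p^2 .
\]
\end{lemma}

\begin{lemma}\label{lemAngle}
If every part has gap at least $\lambda$, then $\operatorname{rank}\Pi=k$ and $\|Xf\|^2\le2\|\Pi Xf\|^2$ for all $f\in\mathbb R^V$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lemBasic}}
We have $\Delta L=P^{in}-P=RP^{in}-P^{out}$. The matrix $RP^{in}$ is the block diagonal part of $\Delta L$, so its norm is at most $\eps$. The next three bounds follow from
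\[
P^{out}=RP^{in}-\Delta L,\qquad RP=RP^{in}-R\,\Delta L,\qquad P^{in}=P+\Delta L,
\]
since $\|R\|\le1$ and $\|P\|=1$. Finally, $r\one_C=RP^{in}\one_C$. \qed

\subsection{Proof of Lemma~\ref{lemQ}}
(a) Fix $v$ in a part $C$. Put $c=\sum_{w\notin C}F_{vw}$ and $c'=\sum_{w\in C}F_{vw}$. Summing the last equation of (A2) over $w\notin C$, and then over all $w$, gives $r_v\equiv\sigma_vq_v+c$ and $\rho_v\equiv c+c'$. Hence
\[
r_v-q_v\equiv c-\rho_vq_v .
\]
Since $c\ge0$ holds, Cauchy--Schwarz gives the last claim of (a). Moreover,
\[
\rho_v^2-(r_v-q_v)^2\equiv(c'+\rho_vq_v)\Big(c+\rho_v\sum_{w\in C}Q_{vw}\Big),\qquad 1-\rho_v^2\equiv\sigma_v^2+2\rho_v\sigma_v .
\]
Both right sides are non-negative combinations of the monomials in (A1). Multiplying by $d_vf_v^2$ and summing over $S$ gives the other claims.

(b) By (a), Lemma~\ref{lemBasic} and (A3), we have $\tn{qPf}_S\le\tn{rPf}_S+\tn{\rho Pf}_S\le4\eps\tn f$. The second bound follows from $Q-P^{in}=(Q-P)-\Delta L$.

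(c) For $v\in C$, flatness gives $(Qh)_v\equiv\sum_{w\in C}Q_{vw}y_v\equiv(1-q_v)h_v$. Since $h$ is supported on $C$, also $(Ph)_v=(1-r_v)(P^{in}h)_v$. Subtracting gives \eqref{eqId}. The formula for $Qh$ also gives $L^{in}y=L^{in}h\equiv(Q-P^{in})h+qh$ on $C$. With (b), this proves \eqref{eqRes}. \qed

\subsection{Proof of Lemma~\ref{lemKey}}
We test \eqref{eqId} against a smoothed copy of $y$. The vectors $r$ and $\rho$ may be large at some nodes, but multiplying by them has norm $O(\eps)$ after a step of the random walk.

Let $t$ be the mean of $y$ on $C$ with weights $d_v^{in}$. Put
\[
h=\one_C(y-t\one),\qquad f=P^{in}h,\qquad g=P^{in}f,\qquad a=\tn f,\qquad b=\tn{h-f}=\tn{L^{in}y}_C .
\]
The three vectors are supported on $C$. By Lemma~\ref{lemBasic},
\[
\tn h\le a+b,\qquad\tn g\le(1+\eps)a,\qquad\tn{h-g}\le b+(1+\eps)b\le3b,
\]
and also $\tn{rf}\le\eps(a+b)$ and $\tn{rg}\le\eps a$. Since $g=Pf+\Delta Lf$, condition (A3) and Lemma~\ref{lemQ}(a) give
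\[
\tn{(r-q)g}\le\tn{\rho g}\le\tn{\rho Pf}_C+\tn{\Delta Lf}_C\le3\eps a,\qquad\text{and so}\qquad\tn{qg}\le4\eps a .
\]

Now pair \eqref{eqId}, for the flat vector $y-t\one$, with $g$. By (A3), the left side gives
\begin{equation}\label{e1}
\pE\ip{g,(Q-P)h}_C\le\eps(1+\eps)\,a(a+b).
\end{equation}
The matrix $P^{in}$ is self-adjoint for the weights $d_v^{in}=d_v(1-r_v)$, and $f$ has mean zero for these weights. The gap of $C$ therefore gives
\begin{equation}\label{e2}
\pE\ip{g,(1-r)L^{in}h}=\pE\ip{f,(1-r)L^{in}f}\ge\lambda\,\pE\ip{f,(1-r)f}\ge\lambda a^2-\lambda\eps\,a(a+b).
\end{equation}
For the last term, Lemma~\ref{lemQ}(a) gives
\begin{equation}\label{e3}
\pE\ip{g,(r-q)h}=\pE\ip{g,(r-q)g}+\pE\ip{(r-q)g,h-g}\ge-12\eps^2a^2-9\eps ab .
\end{equation}
Combining \eqref{e1}--\eqref{e3}, we obtain
\[
(\lambda-\eps-\lambda\eps-13\eps^2)\,a^2\le(10+\lambda+\eps)\,\eps ab\le12\eps ab .
\]
Here $\lambda\eps+13\eps^2\le14\lambda\eps=14\kappa(\lambda-\eps)\le(\lambda-\eps)/7$. Hence $a\le14\eps b/(\lambda-\eps)$, and
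\[
\tn h\le a+b\le\frac{14\lambda}{\lambda-\eps}\,b .
\]
The lemma follows because $\|h\|^2=\|y-\bar y_C\one\|_C^2+\vol(C)(t-\bar y_C)^2$. \qed

\subsection{Proof of Lemma~\ref{lemUnit}}
Let $N=\tn{p\one_C}$, so that $N^2=\vol(C)\,\pE p^2=\sum_i\tn{p\xi^i}_C^2$. On $C$ we have $qp\equiv-(Q-P^{in})(p\one_C)$. By Lemma~\ref{lemQ}(b),
\[
\sum_i\tn{qp\xi^i}_C^2=\tn{qp}_C^2\le4\eps^2N^2 .
\]
Thus \eqref{eqRes} and the triangle inequality give $\sum_i\tn{L^{in}(p\xi^i)}_C^2\le(4\eps N)^2$. Apply Lemma~\ref{lemKey} to each $p\xi^i$ and sum the squares. \qed

\subsection{Proof of Lemma~\ref{lemAngle}}
If $f=Xf$, then $Lf=\Delta Lf$, so $\ip{f,Lf}\le\eps\|f\|^2$.

Now let $Xf=0$, and split $L=(I-R)L^{in}+(R-P^{out})$. On each part $C$, Lemma~\ref{lemBasic} gives
\[
\ip{f,1-r}_C^2=\ip{f,r}_C^2\le\eps^2\vol(C)\|f\|_C^2,\qquad\ip{\one,1-r}_C\ge(1-\eps)\vol(C).
\]
The gaps of the parts therefore give
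\[
\ip{f,(I-R)L^{in}f}\ge\lambda\sum_C\Big(\ip{f,(1-r)f}_C-\frac{\ip{f,1-r}_C^2}{\ip{\one,1-r}_C}\Big)\ge\lambda\big((1-\eps)\|f\|^2-\ip{f,Rf}\big).
\]
The operator $R-P^{out}$ is positive semidefinite, since its form is the Dirichlet form of the edges between parts. As $\lambda\le1$,
\[
\ip{f,(R-P^{out})f}\ge\lambda\ip{f,(R-P^{out})f}\ge\lambda\big(\ip{f,Rf}-2\eps\|f\|^2\big).
\]
Adding the two bounds gives $\ip{f,Lf}\ge\lambda(1-3\eps)\|f\|^2$. Also $\lambda(1-3\eps)>\eps$, because $3\lambda\eps=3\kappa(\lambda-\eps)$. By the min-max principle, $\operatorname{rank}\Pi=k$.

The rest is the qualitative form of the $\tan2\theta$ theorem of \cite{DK}, and we include the argument. Choose $\tau$ with $\eps<\tau<\lambda(1-3\eps)$. Put $H=\tau I-L$ and $J=2X-I$. Then
\[
JH+HJ=2XHX-2(I-X)H(I-X)
\]
is positive definite. Let $f\ne0$ in the range of $\Pi$ satisfy $\Pi Jf=\nu f$. Since $Hf$ lies in the same range,
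\[
0<\ip{Hf,Jf}=\nu\ip{Hf,f}.
\]
As $\ip{Hf,f}>0$, we get $\nu>0$. Hence $\|Xf\|^2\ge\frac12\|f\|^2$ on the range of $\Pi$. The map $X:\operatorname{range}\Pi\to\operatorname{range}X$ acts between spaces of equal dimension, and its adjoint is $\Pi$. The adjoint has the same singular values, which proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thmS}}
In both cases the true point with $y=\one_C$ is feasible. Let $\pE$ be a minimizer, and put $x=\pE y$, $t=\bar y_C$ and $\beta=\pE(1-t)$. Since $y_v\equiv y_v^2$ and $1-y_v\equiv(1-y_v)^2$, we have $x\in[0,1]^V$. Minimality gives $\sum_vd_vx_v\le\vol(C)$, that is,
\[
\sum_{v\notin C}d_vx_v\le\sum_{v\in C}d_v(1-x_v)=\beta\vol(C).
\]
Every misclassified node has $|x_v-\one_C(v)|\ge\frac12$. Therefore
\begin{equation}\label{eqThr}
\vol(C^\#\triangle C)\le4\beta\vol(C).
\end{equation}

(i) Apply Lemma~\ref{lemUnit} to the single vector $2y-\one$. It gives $\pE[p^2t(1-t)]\le\frac\delta4\pE p^2$. Take $p=1$. Then take $p=1-y_v$ and average over $v\in C$ with weights $d_v$. This yields
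\[
\pE[t(1-t)]\le\delta/4,\qquad\pE[t(1-t)^2]\le\delta\beta/4 .
\]
By the seed constraints, $t-\delta$ is congruent to a sum of squares. So the second bound gives $\pE(1-t)^2\le\beta/4$. Hence
\[
\beta=\pE[t(1-t)]+\pE(1-t)^2\le\delta/4+\beta/4 .
\]
Thus $\beta\le\delta/3$, and \eqref{eqThr} proves (i).

(ii) Let $\eta=100\kappa$, so that $r_v\le\frac12-\eta$ on $C$. For $v\in C$, put $z_v=(P(\one_Cy))_v$. Then
\[
z_v^2-\eta^2y_v\equiv(z_v-\eta y_v)^2+2\eta\Big[y_v\big((Py)_v-\tfrac12\big)+\sum_{w\notin C}P_{vw}\,y_v(1-y_w)+\big(\tfrac12-r_v-\eta\big)y_v\Big].
\]
The first term in the bracket is a constraint of Step 2, and the others are congruent to sums of squares. So $z_v^2-\eta^2y_v\ge0$ may be multiplied by $d_vq_v^2(1-t)^2$ and summed over $C$. With $h^+=(1-t)\one_Cy$, this and Lemma~\ref{lemQ}(b) give
\[
\eta\tn{qh^+}\le\tn{qPh^+}_C\le4\eps\tn{h^+}.
\]
The same argument for $\one-y$ gives the same bound for $h^-=t\one_C(\one-y)$.

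Let $h=\one_C(y-t\one)=h^+-h^-$. Since $h_v^+h_v^-\equiv0$, we obtain $\tn{qh}\le4\eps\tn h/\eta$. Lemma~\ref{lemKey} and \eqref{eqRes}, applied to $y-t\one$, now give
\[
\tn h\le\frac{14\kappa}\eps\Big(2\eps+\frac{4\eps}\eta\Big)\tn h\le\frac{70\kappa}\eta\tn h=0.7\,\tn h .
\]
Hence $\tn h=0$, so $x$ is constant on $C$. It equals $1$ at a seed. Thus $\beta=0$, and \eqref{eqThr} proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop}}
By Lemma~\ref{lemAngle}, $\Pi$ maps the range of $X$ bijectively onto the range of $\Pi$, and the inverse has norm at most $\sqrt2$. Let $T_0$ be $\Pi$ followed by this inverse. The true point with $T=T_0$ and $\xi^i=\one_{C_i}$ satisfies Step 2.

Now take any solution. Part (a) is Lemma~\ref{lemUnit} with $p=1$.

For $f\in\mathbb R^V$ the vector $Tf$ is flat, so $L^{in}Tf\equiv(Q-P^{in})Tf$. By Lemma~\ref{lemQ}(b), $\tn{L^{in}Tf}\le2\sqrt2\,\eps\|f\|$. Summing the square of Lemma~\ref{lemKey} over all parts gives
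\begin{equation}\label{eqT1}
\tn{(I-X)Tf}^2\le\tfrac12\delta\|f\|^2 .
\end{equation}
Suppose $f=Xf$. The equation $\Pi T=\Pi$ gives $\Pi X(Tf-f)\equiv-\Pi(I-X)Tf$. By Lemma~\ref{lemAngle} and \eqref{eqT1}, we get $\tn{X(Tf-f)}^2\le\delta\|f\|^2$. Hence
\begin{equation}\label{eqT2}
\tn{Tf-f}^2\le\tfrac32\delta\|f\|^2\qquad\text{whenever }f=Xf .
\end{equation}
Since $\|\pE g\|\le\tn g$ for polynomial vectors $g$, part (c) follows.

For (b), let $y=T\one_{C_s}$. The equations of Step 2 give $K_{uv}\equiv K_{uv}(1-y_u)+K_{uv}y_v$. By Cauchy--Schwarz,
\[
M_{uv}\le\big(\pE(1-y_u)^2\big)^{1/2}+\big(\pE y_v^2\big)^{1/2}.
\]
Average over $u\in C_s$ with weights $d_u$ and use \eqref{eqT2}. This gives
\[
\zeta_v\cdot\mu_s\le\sqrt{3\delta/2}+\big(\pE y_v^2\big)^{1/2}.
\]
Part (a) implies $|\mu_s|^2\ge1-\delta$. If $|\zeta_v-\mu_s|\le1$, then $\zeta_v\cdot\mu_s\ge(1-\delta)/2$, and so $\pE y_v^2\ge0.49^2$. On the other hand, \eqref{eqT2} gives $\sum_{v\notin C_s}d_v\pE y_v^2\le\frac32\delta\vol(C_s)$. Since $1.5/0.49^2<7$, part (b) follows. \qed

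\subsection{Proof of Theorem~\ref{thmU}}
(i) Call $v\in C_s$ \emph{typical} if $|\zeta_v-\mu_s|\le0.05$. By Proposition~\ref{prop}(a), the other nodes of $C_s$ have volume at most $400\delta\vol(C_s)$.

\emph{The means are separated.} Suppose that $|\mu_i-\mu_j|\le0.95$, where $i\ne j$ and $\vol(C_i)\le\vol(C_j)$. Then all typical nodes of $C_j$ lie within distance $1$ of $\mu_i$. Proposition~\ref{prop}(b) gives $1-400\delta\le7\delta$, which is false.

\emph{Every typical node is a center.} Let $u\in C_s$ be typical and $B=B(u,0.1)$. This ball contains all typical nodes of $C_s$ and lies within $0.15$ of $\mu_s$. So $\vol(B\triangle C_s)\le407\delta\vol(C_s)$. By Proposition~\ref{prop}(c),
\[
\|\bar T\one_B-\one_B\|\le\Big(\sqrt{3/2}+(1+\sqrt2)\sqrt{407}\Big)\sqrt{\delta\vol(C_s)}\le0.3\sqrt{\vol(C_s)}<\tfrac12\|\one_B\| .
\]

\emph{Every center lies within $0.15$ of a mean.} Suppose that $B=B(u,0.1)$ contains no typical node. Then
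\[
\|X\one_B\|^2=\sum_s\frac{\vol(B\cap C_s)^2}{\vol(C_s)}\le400\delta\vol(B).
\]
By Proposition~\ref{prop}(c),
\[
\|\bar T\one_B-\one_B\|\ge\|(I-X)\one_B\|-\|(I-X)\bar T\one_B\|\ge\big(\sqrt{1-400\delta}-\sqrt{\delta/2}\big)\|\one_B\|>\tfrac12\|\one_B\| ,
\]
so $u$ is not a center.

It follows that centers near the same mean are within $0.3$ of each other, while centers near different means are more than $0.65$ apart. Every mean has a center near it, so Step 5 selects exactly one center $u_s$ for each $s$. The balls $B(u_s,0.25)$ are disjoint. Each contains all typical nodes of $C_s$ and lies within $0.4$ of $\mu_s$. Its error is therefore at most $(400+7)\delta\vol(C_s)$.

\medskip
(ii) Since $407\delta<0.02$, the true point with $\xi^i=\one_{C_i}$ satisfies Step 6. Take any solution of that step, and put
\[
\eta=300\kappa,\qquad e^l=\xi^l-\one_{C_l},\qquad\mathcal E^2=\sum_l\tn{e^l}^2,\qquad N_v=\sum_l(Pe^l)_v^2 .
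\]
We show that $\mathcal E=0$.

Fix $v\in C_i$ and $j\ne i$, and let $z=(Pe^j-Pe^i)_v$. The margin and the constraints imply that $\xi_v^j(z-\eta)\ge0$ holds. Also $2N_v-z^2$ is a sum of squares. Hence each term on the right of
\[
\xi_v^j(2N_v-\eta^2)=\xi_v^j(2N_v-z^2)+\xi_v^j(z-\eta)^2+2\eta\,\xi_v^j(z-\eta)
\]
has a non-negative value under $\pE$ after multiplication by $q_v^2$. Sum over $j\ne i$, add $2\xi_v^iN_v$, and use $\sum_l(e_v^l)^2\equiv2(1-\xi_v^i)$. This gives
\[
\eta^2\,\pE\Big[q_v^2\sum_l(e_v^l)^2\Big]\le4\,\pE[q_v^2N_v].
\]
Summing with weights $d_v$ and applying Lemma~\ref{lemQ}(b), we get $\sum_l\tn{qe^l}^2\le(8\eps\mathcal E/\eta)^2$.

On each part, $e^l$ agrees with one of the flat vectors $\xi^l$ and $\xi^l-\one$. So \eqref{eqRes} gives
\begin{equation}\label{eqPl}
\Big(\sum_l\tn{L^{in}\xi^l}^2\Big)^{1/2}\le2\eps\mathcal E+\frac{8\eps}\eta\mathcal E\le\frac{10\eps}\eta\mathcal E .
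\end{equation}

Let $t_i=\bar\xi^i_{C_i}$. Then
\[
\vol(C_i)\,t_i=\ip{\xi^i,\one_{C_i^\#}}+\ip{\xi^i,\one_{C_i\setminus C_i^\#}}+\ip{\one-\xi^i,\one_{C_i^\#\setminus C_i}}-\vol(C_i^\#\setminus C_i).
\]
By (i), $\frac34\vol(C_i^\#)-\vol(C_i^\#\setminus C_i)\ge\frac12\vol(C_i)$. Thus $t_i-\frac12$ is congruent to a non-negative combination of squares and the last constraint of Step 6. Since $1-t_i$ is congruent to a sum of squares, we obtain $\pE(1-t_i)\le2\pE[t_i(1-t_i)]$. By Lemma~\ref{lemKey} and \eqref{eqPl},
\[
\mathcal E^2=2\sum_i\vol(C_i)\,\pE(1-t_i)\le4\sum_i\tn{\xi^i-t_i\one}_{C_i}^2\le\Big(\frac{280\kappa}\eta\Big)^2\mathcal E^2 .
\]
As $\eta=300\kappa$, this forces $\mathcal E=0$. Hence $\pE\xi^l=\one_{C_l}$ for every $l$. \qed

\subsection{Proof of Theorem~\ref{thmL}}
Take disjoint blocks $B_i$ and a stochastic matrix $p$ with $|B_i|p_{ij}=|B_j|p_{ji}$. Set $A_{uv}=p_{ij}/|B_j|$ for $u\in B_i$ and $v\in B_j$. Then $A$ is symmetric and all degrees equal $1$.

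If the parts are unions of blocks, then $P$ and $P^{in}$ preserve the vectors that are constant on blocks, and they annihilate the orthogonal complement. So $\|\Delta L\|_2$ can be computed on vectors constant on blocks, and all remaining eigenvalues of $L^{in}$ equal $1$.

(i) Choose a rational $\beta\in[\eps^2/2,\eps^2]$, and take $|B_1|=|B_2|=N$ and $|B_0|=\beta N$. For $i=1,2$, let
\[
p_{0i}=\tfrac12,\qquad p_{i0}=\beta/2,\qquad p_{ii}=1-\beta/2,
\]
and let the other entries be zero. The two partitions are
\[
(C_1,C_2)=(B_1\cup B_0,\,B_2),\qquad(C_1',C_2')=(B_1,\,B_2\cup B_0).
\]
By symmetry it suffices to check the first. The two-state chain on $C_1$ has second eigenvalue $-\beta/2$, so both gaps are at least $1$. In the orthonormal basis of normalized block indicators, $\Delta L$ has four nonzero entries. Three have absolute value $\sqrt\beta/2$, and one equals $\beta/2$. Hence
\[
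\|\Delta L\|_2^2\le\tfrac34\beta+\tfrac14\beta^2\le\eps^2 .
\]
We have $r_v\le\frac12$ everywhere. The claims about sizes follow from $|B_0|\ge\beta n/3$ and $N\ge n/3$.

(ii) This example is in the spirit of the four-block construction in \cite{BDS}. Take four equal blocks indexed by $\{0,1\}^2$, and let $a=\lambda/(2+\lambda)\le\frac13$. The chain flips only the first coordinate with probability $a$, flips only the second with probability $a$, and otherwise stays.

Partition the blocks according to either coordinate. Then $r_v=a$, and each part has gap $2a/(1-a)=\lambda$. The characters of $\{0,1\}^2$ diagonalize $\Delta L$, with eigenvalues $0$, $2a$, $2a-\lambda$ and $4a-\lambda$. Since $2a\le\lambda\le3a$,
\[
\|\Delta L\|_2=2a=\Big(\frac1\lambda+\frac12\Big)^{-1}\le\eps .
\]
Parts defined by different coordinates differ in exactly $n/2$ nodes. \qed

\section{Additional Algorithms}\label{appLocal}

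The exact version of Algorithm~\ref{algS} needs only a small neighborhood of the seed. We find this neighborhood with the truncated random walk of Spielman and Teng \cite{ST}.

\begin{proposition}
Let $G$ be unweighted and given by adjacency lists, and assume the hypotheses of Theorem~\ref{thmS}(ii). Given any seed $v_0\in C$ and any $m\ge\max\{2,\vol(C)\}$, one can find $C$ in time polynomial in $m$ and $1/\eps$.
\end{proposition}

\begin{proof}
We first show that the lazy walk from $v_0$ reaches every $v\in C$ with probability at least $m^{-14}$ at time $t=\lceil6\ln m/\lambda\rceil$. On $C\times C$, define
\[
Z=\tfrac12(I+P^{in}),\qquad Z_-=\tfrac12\big(I+(I-R)P^{in}\big),\qquad Z_+=\tfrac12\big(I+(I-R)^{-1}P^{in}\big).
\]
The chain $Z$ is reversible, and its stationary probabilities are at least $1/m$. Its spectral decomposition gives
\[
Z^t(v_0,v)\ge m^{-1}-\sqrt m\,e^{-\lambda t/2}\ge m^{-2}.
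\]
Since $r\le\frac12$ on $C$ and $(I-R)^{-1}P^{in}=P^{in}+(I-R)^{-1}RP^{in}$, Lemma~\ref{lemBasic} gives $\|Z_+\|\le1+\frac32\eps$. Therefore
\[
Z_+^t(v_0,v)\le\sqrt m\,e^{3\eps t/2}\le m^{10}.
\]
Entrywise, $Z(u,w)^2\le Z_-(u,w)Z_+(u,w)$. Cauchy--Schwarz over all paths of length $t$ then gives
\[
Z_-^t(v_0,v)\ge\frac{Z^t(v_0,v)^2}{Z_+^t(v_0,v)}\ge m^{-14}.
\]
The matrix $Z_-$ is the restriction of the lazy walk $\frac12(I+P)$ to $C$, so the claim follows.

Let $t_0=\lceil6\ln m/\eps\rceil\ge t$ and $\theta=m^{-15}/(2t_0)$. Compute $t_0$ steps of the lazy walk from $v_0$, and after each step erase every entry below $\theta d_v$. Each truncated vector has support of volume at most $1/\theta$. Since $d$ is stationary, the loss at $v$ after $i$ steps is at most $i\theta d_v$. For $v\in C$ this is less than $m^{-14}$. So the union $U$ of the supports contains $C$, and its volume is polynomial in $m$ and $1/\eps$.

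Let $U^+$ consist of $U$ and its neighbors. Run Algorithm~\ref{algS} with the following restrictions. Keep $\rho$, $\sigma$ and the rows of $Q$ and $F$ only on $U$, and keep $y$ and the columns only on $U^+$. Impose (A2), flatness and Step 2 for the rows in $U$. Impose (A3) with $\tn{\cdot}_U$ on the left, for $f$ supported on $U^+$. Restrict the objective and the output to $U$.

The restricted true point is feasible. The proof of Theorem~\ref{thmS}(ii), including its uses of Lemmas~\ref{lemQ} and~\ref{lemKey}, involves only rows in $C\subset U$. It therefore applies unchanged, and the output is $C$.
\end{proof}

\end{document}
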